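\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Global solutions of the elapsed time model\\ with arbitrarily strong excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the elapsed time equation with instantaneous transmission, the activity of a network of spiking neurons solves a scalar fixed-point equation at each time. Under strong excitation this equation degenerates, and the contraction arguments that give global existence break down. We prove that a global weak solution exists for every initial probability density and every bounded firing coefficient that is nondecreasing in the age and in the activity, whatever the strength of the coupling. The coefficient is only required to be continuous in the activity, in the $L^1_{\rm loc}$ sense, and absolutely continuous in the age near zero. The proof regularizes the equation by a small anticipation in place of a delay, which gives an entropy inequality with the right sign. Weak solutions are not unique in general. For coefficients of class $\mathcal C^2$ in the activity whose fixed-point equation degenerates only through folds, we show that a jump rule selects exactly one global solution from each stable initial value of the activity. Finally, we study the limit of vanishing exponential delay. It holds strongly along subsequences if the fixed-point equation never has an interval of solutions, and an example shows that it can fail otherwise.
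\end{abstract}

\section{Introduction}

The elapsed time equation describes a large population of spiking neurons through the time that each of them has spent since its last spike. Its mathematical study started with Pakdaman, Perthame and Salort \cite{PPS10,PPS13}. When a spike acts on the network at once, one obtains the \textit{Instantaneous Transmission Model}
\begin{equation}\label{eq:model}\tag{ITM}
\begin{cases}
\partial_tn+\partial_s n+p(s,N(t))n=0, & t>0,\ s>0,\\
N(t)=n(t,0)=\int_0^{\infty}p(s,N(t))n(t,s)\,\dd s, & t>0,\\
n(0,s)=n^0(s), & s\ge0.
\end{cases}
\end{equation}
Here $s$ is the age, $N$ is the activity and $p\ge0$ is the firing coefficient, which is bounded throughout this article. The datum $n^0$ belongs to the set $\D$ of probability densities on $\R^+$. Other masses reduce to this case by scaling. Since neurons recover after a spike, $p$ is usually taken nondecreasing in $s$. The network is excitatory if $p$ is nondecreasing in $N$, and inhibitory if it is nonincreasing.

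The difficulty lies in the second line of the system. Set
\begin{equation}\label{G}
G(n,Y)\coloneqq\int_0^\infty p(s,Y)n(s)\,\dd s-Y,\qquad \Psi(Y,n)\coloneqq-\partial_YG(n,Y),
\end{equation}
and call $Y$ a \emph{root} of $n$ if $G(n,Y)=0$. The activity $N(t)$ must be a root of $n(t)$. In an excitatory network there may be several roots, they may merge and disappear, and they may fill an interval.

The existence theory has so far kept away from these situations. Weak nonlinearities were treated in \cite{PPS10,CY}. Sep\'ulveda, Torres and Villada \cite[Theorem 2.1]{STV} proved global existence and uniqueness, with $N$ continuous, when $p\in W^{1,\infty}$ and
\begin{equation}\label{gamma}
\gamma\coloneqq\sup_{s,N}\partial_Np(s,N)<1 .
\end{equation}
This includes the inhibitory case, for which \cite{PRS} gives a non-expansion property. Beyond \eqref{gamma}, they obtain local solutions that continue while the invertibility condition $\Psi\ne0$ holds, and their simulations show jumps when it fails. Mischler, Qui\~ninao and Weng \cite[Theorem 1.1]{MQW} consider general excitatory coefficients $p(s,JN)$, possibly discontinuous in $s$. Without delay, they solve the equation when the connectivity $J$ is small enough or large enough, in which case a contraction argument is again available. Outside these regimes, particular solutions with jumps have been constructed for special coefficients in \cite{PPS13,TCPS}.

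The preprint \cite{Weng} states existence and uniqueness for all $J$. Without delay this statement cannot hold, since a sigmoid $p(s,N)=\varphi(N)$ with several fixed points gives several solutions with constant activity from the same datum. To our knowledge, existence for general data and general $J$ has remained open.

Our main result, Theorem \ref{thm:exist}, removes the restriction on the coupling in the excitatory case. In particular, \emph{if $p\in W^{1,\infty}$ is nondecreasing in both variables, then \eqref{eq:model} has a global weak solution for every $n^0\in\D$, whatever the value of $\gamma$}. The theorem also covers the discontinuous coefficients $\varphi(N)\chi_{\{s>\sigma(N)\}}$ with $\varphi$ continuous and nondecreasing and $\sigma$ continuous, positive and nonincreasing. Without any monotonicity, it covers the case $\gamma\le1$ and coefficients that are analytic in $N$. The activity is only bounded and measurable, and nothing better is true in this generality.

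A natural way to look for solutions is to let $\lambda\to0$ in the \textit{Distributed Delay Model} with exponential kernel,
\begin{equation}\label{eq:delay}\tag{DDM}
\begin{cases}
\partial_tn+\partial_s n+p(s,X(t))n=0,\qquad n(0,s)=n^0(s),\\
N(t)=n(t,0)=\int_0^{\infty}p(s,X(t))n(t,s)\,\dd s,\\
\lambda X'(t)+X(t)=N(t),\qquad X(0)=0 .
\end{cases}
\end{equation}
It was conjectured in \cite{STV} that $X$ converges almost everywhere, or in some norm, to the activity of \eqref{eq:model}. We show that $X$ can instead oscillate faster and faster with an amplitude that does not vanish. We therefore reverse the sign of the delay and solve
\begin{equation}\label{anticip}
-\lambda X'(t)+X(t)=N(t),\qquad X(T)=0 .
\end{equation}
A high activity sends neurons back to age zero, where they fire less. This negative feedback produces oscillations when it is combined with a delay, but it suppresses them when it is combined with an anticipation. The precise form of this observation is the entropy inequality \eqref{entropy}.

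Several of our tools are classical. The use of entropy inequalities to reduce a Young measure goes back to Tartar \cite{Tartar}, and Young measures were applied to singular perturbations in \cite{AV}. Non-causal approximations are familiar from elliptic regularization \cite{Lions}, and Schauder's theorem was applied to the delayed model in \cite{MQW}. Lemma \ref{lem:roots} is a scalar relative of the compactness theorem of Agostiniani and Rossi \cite{AR} for gradient flows with isolated critical points. The jump rule and the passage through a fold come from the theory of relaxation oscillations \cite{MR}.

Section \ref{ITM} contains the existence theorem, followed by a well-posedness theorem across jumps for $\mathcal C^2$ coefficients whose multiple roots are folds. Section \ref{DDM} deals with the limit $\lambda\to0$ in \eqref{eq:delay}. In Section \ref{Ex} we apply the results to the excitatory examples of \cite{STV} and give the counterexample to strong convergence.

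\section{Instantaneous Transmission Model (ITM)}\label{ITM}

We fix $p_\infty>\sup p$ and put $I\coloneqq[0,p_\infty]$. The standing assumption is the following.
\begin{itemize}
\item[(H0)] The function $p$ is nonnegative, bounded and Borel, and $Y\mapsto p(\cdot,Y)$ is continuous from $I$ into $L^1_{\rm loc}[0,\infty)$.
\end{itemize}
Then $(n,Y)\mapsto p(\cdot,Y)n$ is continuous from $L^1(\R^+)\times I$ into $L^1(\R^+)$. Hence $G$ is continuous, and $G(n,0)\ge0>G(n,p_\infty)$ for $n\in\D$.

Given a Borel function $q\colon[0,T]\times\R^+\to I$, consider the linear problem
\begin{equation}\label{linear}
\partial_tn+\partial_sn+qn=0,\qquad n(t,0)=B(t)\coloneqq\int_0^\infty q(t,s)n(t,s)\,\dd s,\qquad n(0)=n^0 .
\end{equation}
A weak solution is a function $n\in\mathcal C([0,T],L^1(\R^+))$ such that
\begin{equation}\label{weak}
\int_0^T\!\!\int_0^\infty\Big(n(\partial_t\phi+\partial_s\phi)+qn\big(\phi(t,0)-\phi\big)\Big)\dd s\,\dd t+\int_0^\infty n^0\phi(0,s)\,\dd s=0
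\end{equation}
for all $\phi\in\mathcal C^1_c([0,T)\times[0,\infty))$. A \emph{solution} of \eqref{eq:model} is a pair $(n,N)$, with $N$ measurable and $I$-valued, such that $n$ solves \eqref{linear} with $q=p(s,N(t))$ and $N(t)$ is a root of $n(t)$ for almost every $t$.

\subsection{Global existence for ITM}

\begin{theorem}\label{thm:exist}
Assume {\rm(H0)} and one of the following conditions.
\begin{itemize}
\item[\rm(H1)] The coefficient $p$ is nondecreasing in each variable, and there is $s_0>0$ such that $p(\cdot,Y)$ is absolutely continuous on $[0,s_0]$ for every $Y\in I$.
\item[\rm(H2)] The function $Y\mapsto p(s,Y)-Y$ is nonincreasing on $I$ for every $s$.
\item[\rm(H3)] For every $n\in\D$, the set of roots of $n$ has empty interior.
\end{itemize}
Then, for every $n^0\in\D$, system \eqref{eq:model} has a solution with $n\in\mathcal C([0,\infty),L^1(\R^+))$ and $N\in L^\infty(0,\infty)$, and $n(t)\in\D$ for all $t\ge0$.
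\end{theorem}

\begin{remark}
The main case is {\rm(H1)}, which imposes no bound on $\partial_Np$ and no condition on the roots. For Lipschitz $p$, condition {\rm(H2)} means $\gamma\le1$. Condition {\rm(H3)} holds if $Y\mapsto p(\cdot,Y)$ is real analytic from $(0,\infty)$ into $L^\infty(\R^+)$, because $G(n,\cdot)$ is then analytic and negative for large $Y$. After a modification on a null set, $N(t)$ is a root of $n(t)$ for every $t$. It is then continuous at each time when the root is unique.
\end{remark}

The proof is divided into several lemmas. The first one recalls the linear theory.

\begin{lemma}\label{lem:linear}
For $n^0\in\D$, problem \eqref{linear} has a unique weak solution $n=n[q]$, and $n(t)\in\D$ for all $t$. In terms of the birth time $\xi=t-s$,
\begin{equation}\label{char}
n(t,t-\xi)=\beta(\xi)E(t,\xi),\qquad E(t,\xi)\coloneqq\exp\Big(-\int_{\max(\xi,0)}^tq(\tau,\tau-\xi)\,\dd\tau\Big),
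\end{equation}
where $\beta(\xi)=n^0(-\xi)$ for $\xi<0$ and $\beta(\xi)=B(\xi)$ for $\xi\ge0$. Moreover,
\begin{equation}\label{stab}
\sup_{t\le T}\|n[q_1](t)-n[q_2](t)\|_1\le2e^{2p_\infty T}\int_0^T\!\!\int_0^\infty|q_1-q_2|\,n[q_2]\,\dd s\,\dd t .
\end{equation}
\end{lemma}

\begin{proof}
This is standard, see \cite{Perthame}. The method of characteristics gives \eqref{char}, and the boundary condition becomes a linear Volterra equation for $B$ whose kernel and forcing term are bounded and nonnegative. It has a unique solution, which is nonnegative. Integration in $s$ gives conservation of mass. The difference of two solutions solves a free transport equation whose source and boundary value are both bounded by $\|q_1n_1-q_2n_2\|_1$, so Gronwall's lemma gives \eqref{stab}.
\end{proof}

We set $E(t,\xi)=1$ for $\xi>t$ and extend densities by zero to $s<0$. From \eqref{char} and $B\le p_\infty$ we get two bounds that do not depend on $q$:
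\begin{equation}\label{dom}
n(t,s)\le\hat n(t,s)\coloneqq n^0(s-t)+p_\infty\chi_{\{s\le t\}},\qquad \|n(t+h,\cdot)-n(t,\cdot-h)\|_1\le2p_\infty h .
\end{equation}

We use the fundamental theorem on Young measures \cite{Ball} in the following form. Every sequence of measurable functions $X_k\colon[0,T]\to I$ has a subsequence that \emph{generates} a measurable family $(\nu_t)$ of probability measures on $I$. This means that
\[
\int_0^Tf(t,X_k(t))\,\dd t\to\int_0^T\!\!\int_If(t,Z)\,\nu_t(\dd Z)\,\dd t
\]
whenever $f$ is measurable in $t$, continuous in $Z$ and dominated by an integrable function of $t$. The subsequence converges in $L^1$ if and only if almost every $\nu_t$ is a Dirac mass.

For a sequence $X_k$ generating $\nu$ we write
\[
n_k\coloneqq n[p(s,X_k(t))],\qquad \bar p(t,s)\coloneqq\int_Ip(s,Z)\,\nu_t(\dd Z),\qquad n\coloneqq n[\bar p].
\]
The corresponding quantities in \eqref{char} are denoted by $B_k,E_k$ and $B,E$. We put $G_k(t,Y)=G(n_k(t),Y)$ and $G(t,Y)=G(n(t),Y)$. Finally, $[a(t),b(t)]$ is the convex hull of the support of $\nu_t$.

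\begin{lemma}\label{lem:limit}
Assume {\rm(H0)} and let $X_k$ generate $\nu$. Then
\begin{itemize}
\item[\rm(i)] $\delta_k(\xi)\coloneqq\sup_{t\le T}|E_k(t,\xi)-E(t,\xi)|$ tends to $0$ in $L^1_{\rm loc}(\R)$;
\item[\rm(ii)] $n_k(t)\rightharpoonup n(t)$ weakly in $L^1(\R^+)$ for every $t$;
\item[\rm(iii)] $G_k\to G$ uniformly on $[0,T]\times I$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $p^h(s,Y)=\frac1h\int_s^{s+h}p(r,Y)\,\dd r$ is jointly continuous. With $p^h$ in place of $p$, the exponents in \eqref{char} therefore converge for every $(t,\xi)$. For $X_k$ as well as for $\nu$, replacing $p^h$ by $p$ changes the exponent, in the norm of $L^1(-R,t;\dd\xi)$, by at most
\[
T\sup_{Y\in I}\|p^h(\cdot,Y)-p(\cdot,Y)\|_{L^1(0,R+T)} .
\]
This tends to $0$ with $h$, since $\{p(\cdot,Y):Y\in I\}$ is compact in $L^1_{\rm loc}$. Hence $E_k(t,\cdot)\to E(t,\cdot)$ in $L^1_{\rm loc}$ for each $t$. All these functions are $p_\infty$-Lipschitz in $t$, and (i) follows.

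Along a subsequence, $B_k$ converges weakly-$*$ in $L^\infty(0,T)$ to some $\tilde B$. Define $\tilde n$ by \eqref{char} with $\tilde B$ and $E$. By (i), $n_k(t)\rightharpoonup\tilde n(t)$ for every $t$. By \eqref{dom},
\[
|G_k(t+h,Y')-G_k(t,Y)|\le2p_\infty^2h+|Y'-Y|+\int_0^\infty|p(s+h,Y')-p(s,Y)|\,\hat n(t,s)\,\dd s .
\]
As $\{\hat n(t):t\le T\}$ is compact in $L^1$, the functions $G_k$ are equicontinuous. So they converge uniformly to $G(\tilde n(t),Y)$. Passing to the weak limit in $B_k=G_k(t,X_k)+X_k$, we find $\tilde B=\int_0^\infty\bar p\,\tilde n\,\dd s$. Thus $\tilde n=n[\bar p]$. The limit does not depend on the subsequence, which proves (ii) and (iii).
\end{proof}

Next we solve the anticipating problem \eqref{anticip}.

\begin{lemma}\label{lem:schauder}
Assume {\rm(H0)}. For all $\lambda,T>0$ there is $X\in\mathcal C^1([0,T],I)$ such that, with $n=n[p(s,X(t))]$,
\begin{equation}\label{adv}
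-\lambda X'(t)=G(n(t),X(t))\quad\text{on }[0,T],\qquad X(T)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The $(p_\infty/\lambda)$-Lipschitz functions from $[0,T]$ to $I$ form a compact convex subset of $\mathcal C[0,T]$. For $X$ in this set, the flux $B=G(n(t),X)+X$ is continuous with values in $I$. Hence
\[
\mathcal H(X)(t)\coloneqq\frac1\lambda\int_t^Te^{-(\tau-t)/\lambda}B(\tau)\,\dd\tau
\]
belongs to the same set. If $X_k\to X$ uniformly, then $X_k$ generates $\delta_{X(t)}$, and $B_k\to B$ uniformly by Lemma \ref{lem:limit}. So $\mathcal H$ is continuous. Schauder's theorem gives a fixed point, which solves \eqref{adv}.
\end{proof}

The next lemma applies to both signs of the delay. It shows that oscillations can only take place inside an interval of roots.

\begin{lemma}\label{lem:roots}
Assume {\rm(H0)}. Let $X_k\in\mathcal C^1([0,T],I)$ generate $\nu$ and satisfy $\varepsilon_kX_k'=G_k(t,X_k)$, where the nonzero real numbers $\varepsilon_k$ tend to $0$. Then, for almost every $t$, every point of $[a(t),b(t)]$ is a root of $n(t)$.
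\end{lemma}

\begin{proof}
Since $\varepsilon_kX_k'\to0$ in distributions, $\int_IG(t,Z)\,\nu_t(\dd Z)=0$ for almost every $t$. This settles the case $a(t)=b(t)$.

Let $Q\times[c,d]\subset[0,T]\times I$ be a closed rectangle with rational vertices on which $G$ does not vanish, and let $\theta(Z)=\min(\max(Z,c),d)$. For large $k$ the function $G_k$ has a constant sign on the rectangle, so $\theta(X_k)$ is monotone on $Q$. By Helly's theorem, a subsequence converges in $L^1(Q)$. The image of $\nu_t$ under $\theta$ is therefore a Dirac mass, that is, $\theta(a(t))=\theta(b(t))$, for almost every $t\in Q$.

Remove from $(0,T)$ the exceptional sets of all these rectangles. If $a(t)<Y<b(t)$ and $G(t,Y)\ne0$ at a remaining time $t$, there is a rectangle as above with $t\in Q$ and $a(t)<c<d<b(t)$. Then $\theta(a(t))\ne\theta(b(t))$, which is a contradiction. The endpoints are roots by continuity.
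\end{proof}

We now use the monotonicity of $p$. At a fixed level $Y$, the time derivative of $G$ is a nonincreasing function of the current activity.

\begin{lemma}\label{lem:deriv}
Assume {\rm(H0)}, {\rm(H1)} and $T\le s_0$, and let $X_k$ generate $\nu$. Fix $Y\in I$ and put $u_k=G_k(\cdot,Y)$ and $u=G(\cdot,Y)$. These functions are absolutely continuous. There is $v\in L^1(0,T)$ such that the function
\begin{equation}\label{w}
w(t,Z)\coloneqq v(t)-\int_0^\infty\big(p(s,Y)-p(0,Y)\big)p(s,Z)\,n(t,s)\,\dd s,
\end{equation}
which is continuous and nonincreasing in $Z$, satisfies
\begin{equation}\label{deriv}
\|u_k'-w(\cdot,X_k)\|_{L^1(0,T)}\to0,\qquad u'(t)=\int_Iw(t,Z)\,\nu_t(\dd Z)\quad\text{for almost every }t .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the distributional derivative of $p(\cdot,Y)$. It is a finite nonnegative measure on $(0,\infty)$, and $\mu((0,s))=p(s,Y)-p(0,Y)$ for almost every $s$. For a solution of \eqref{linear} and $r>0$, put $M(t,r)=\int_r^\infty n(t,s)\,\dd s$. Formula \eqref{char} and Fubini's theorem give
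\begin{equation}\label{tail}
M(t,r)=M(0,r)+\int_0^t\Big(\beta(\tau-r)E(\tau,\tau-r)-\int_r^\infty qn\,\dd s\Big)\dd\tau .
\end{equation}
Since $G(n(t),Y)=p(0,Y)-Y+\int M(t,r)\,\mu(\dd r)$, integration of \eqref{tail} against $\mu$ shows that $u_k$ is absolutely continuous, with
\begin{gather*}
u_k'(t)=v_k(t)-\int_0^\infty\big(p(s,Y)-p(0,Y)\big)p(s,X_k(t))\,n_k(t,s)\,\dd s,\\
v_k(t)\coloneqq\int_{(t,\infty)}n^0(r-t)E_k(t,t-r)\,\mu(\dd r)+\int_0^t\partial_sp(r,Y)\,n_k(t,r)\,\dd r .
\end{gather*}
In the last term we used that $\mu$ is absolutely continuous on $(0,s_0)$. Define $v$ in the same way from $E$ and $n$. The same computation with $q=\bar p$ gives the formula for $u'$.

The first terms of $v_k$ and $v$ differ in $L^1(0,T)$ by at most $p_\infty\int_0^\infty n^0(x)\delta_k(-x)\,\dd x$, which tends to $0$. On $(0,t)$ we have $n_k(t,\cdot)\le p_\infty$, so the convergence in Lemma \ref{lem:limit}(ii) is weak-$*$ in $L^\infty(0,t)$. The second term therefore converges for each $t$, and it is uniformly bounded. Thus $v_k\to v$ in $L^1(0,T)$.

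Finally, consider the integral in \eqref{w} with $n_k$ in place of $n$. It is uniformly bounded, it converges for each $(t,Z)$, and by \eqref{dom} it is equicontinuous in $Z$. It therefore converges uniformly in $Z$ for each $t$, and dominated convergence completes the proof.
\end{proof}

The following lemma is the central step. It is the only place where the sign in \eqref{adv} matters.

\begin{lemma}\label{lem:key}
Assume {\rm(H0)}, {\rm(H1)} and $T\le s_0$. Let $X_k$ solve \eqref{adv} with $\lambda=\lambda_k\downarrow0$ and generate $\nu$. Then, for almost every $t$, the map $Y\mapsto p(\cdot,Y)n(t,\cdot)\in L^1(\R^+)$ is affine on $[a(t),b(t)]$.
\end{lemma}

\begin{proof}
The measure $\int_0^T\nu_t\,\dd t$ has at most countably many atoms. Choose a countable dense set $\mathcal Y\subset I$ that avoids them. We fix $Y\in\mathcal Y$ and use the notation of Lemma \ref{lem:deriv}.

\medskip\noindent\textit{Step 1. The entropy inequality.}
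Let $(t_1,t_2)$ be a connected component of $\{t\in(0,T):X_k(t)>Y\}$. If $t_1>0$, then $X_k(t_1)=Y$ and $X_k'(t_1)\ge0$, so \eqref{adv} gives $u_k(t_1)=-\lambda_kX_k'(t_1)\le0$. In the same way, $u_k(t_2)\ge0$ if $t_2<T$. For nonnegative $\zeta\in\mathcal C_c^1(0,T)$ we deduce that $\int_{t_1}^{t_2}(\zeta u_k)'\,\dd t\ge0$. Summing over the components,
\begin{equation}\label{entropy}
\int_0^T(\zeta u_k)'\,\chi_{\{X_k>Y\}}\,\dd t\ge0 .
\end{equation}

\medskip\noindent\textit{Step 2. Passage to the limit.}
Put $W(t)=\int_{\{Z>Y\}}w(t,Z)\,\nu_t(\dd Z)$. Since $\nu_t(\{Y\})=0$ for almost every $t$, we can approximate $\chi_{\{Z>Y\}}$ from above and below by continuous functions. With \eqref{deriv}, this shows that $\int\zeta u_k'\chi_{\{X_k>Y\}}\,\dd t\to\int\zeta W\,\dd t$. As $u_k\to u$ uniformly, \eqref{entropy} yields
\[
\int_0^T\zeta W\,\dd t\ge-\int_0^T|\zeta'|\,|u|\,\dd t .
\]
Almost every $t_0$ with $u(t_0)=0$ satisfies $u'(t_0)=0$ and is a Lebesgue point of $W$. At such a point take $\zeta(t)=h^{-1}\rho((t-t_0)/h)$, where $\rho\ge0$ is smooth, supported in $[-1,1]$ and has integral $1$. Since $u(t)=o(|t-t_0|)$, the right-hand side tends to $0$ with $h$. Hence $W(t_0)\ge0$. Together with the formula for $u'$ in \eqref{deriv}, this gives
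\begin{equation}\label{signs}
\int_{\{Z<Y\}}w(t,Z)\,\nu_t(\dd Z)\le0\le\int_{\{Z>Y\}}w(t,Z)\,\nu_t(\dd Z)\quad\text{almost everywhere on }\{u=0\}.
\end{equation}

\medskip\noindent\textit{Step 3. Comparison with the monotonicity of $w$.}
Fix a time $t$ with $a\coloneqq a(t)<b\coloneqq b(t)$, outside the exceptional set of Lemma \ref{lem:roots} and those of \eqref{signs} for all $Y\in\mathcal Y$. Let $Y\in\mathcal Y\cap(a,b)$. Then $u(t)=0$ by Lemma \ref{lem:roots}, so \eqref{signs} holds, and both domains of integration have positive measure.

Because $w(t,\cdot)$ is nonincreasing, the left inequality gives $w(t,Y)\le0$ and the right one gives $w(t,Y)\ge0$. Thus $w(t,Z)\ge0$ for $Z<Y$ and $w(t,Z)\le0$ for $Z>Y$. Now \eqref{signs} forces the continuous function $w(t,\cdot)$ to vanish on the support of $\nu_t$. In particular $w(t,a)=w(t,b)$, which reads
\[
\int_0^\infty\big(p(s,Y)-p(0,Y)\big)\big(p(s,b)-p(s,a)\big)n(t,s)\,\dd s=0 .
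\]
All three factors are nonnegative. Let $A=\{s:(p(s,b)-p(s,a))n(t,s)>0\}$. Then $p(s,Y)=p(0,Y)$ almost everywhere on $A$. Outside $A$ we have $p(s,Y)n=p(s,a)n$ by monotonicity. Therefore
\begin{equation}\label{split}
p(\cdot,Y)\,n=p(0,Y)\,\chi_A\,n+p(\cdot,a)\,\chi_{A^c}\,n\qquad\text{for all }Y\in\mathcal Y\cap(a,b).
\end{equation}
We integrate in $s$ and use that $Y$ is a root. This gives $Y=p(0,Y)\int_An\,\dd s+C$, with $C$ independent of $Y$. Hence $\int_An\,\dd s>0$, and $p(0,Y)$ is an affine function of $Y\in\mathcal Y\cap(a,b)$. So is the right-hand side of \eqref{split}, and the conclusion extends to $[a,b]$ by continuity.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Take $T=s_0$ under (H1) and $T=1$ otherwise. Let $X_k$ be given by Lemma \ref{lem:schauder} with $\lambda_k\downarrow0$, and extract a subsequence generating a Young measure $\nu$. We claim that $Y\mapsto p(\cdot,Y)n(t,\cdot)$ is affine on $[a,b]=[a(t),b(t)]$ for almost every $t$.

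Under (H1) this is Lemma \ref{lem:key}. Under (H2) and for $Y\in[a,b]$, the function $(p(s,Y)-Y-p(s,a)+a)\,n(t,s)$ is nonpositive. Its integral is zero by Lemma \ref{lem:roots}, so it vanishes. Under (H3), Lemma \ref{lem:roots} gives $a=b$. The claim holds in the three cases.

Define $N(t)=\int_IZ\,\nu_t(\dd Z)$. This number lies in $[a(t),b(t)]$, so it is a root of $n(t)$ for almost every $t$. By the claim,
\[
\bar p(t,s)\,n(t,s)=p(s,N(t))\,n(t,s)\qquad\text{almost everywhere}.
\]
In \eqref{weak} the coefficient $q$ appears only through the product $qn$. Hence $n=n[\bar p]$ also solves \eqref{linear} with $q=p(s,N(t))$, and $(n,N)$ solves \eqref{eq:model} on $[0,T]$. Since $n(T)\in\D$ and $T$ does not depend on the datum, the construction can be repeated on $[T,2T]$, $[2T,3T]$, and so on.
\end{proof}

\subsection{Well-posedness of ITM across jumps}

When there are several roots, uniqueness requires a rule for choosing among them. Condition \eqref{gamma} excludes all multiple roots. Here we allow double roots, and we need no monotonicity.
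\begin{itemize}
\item[(H4)] The map $Y\mapsto p(\cdot,Y)$ is of class $\mathcal C^2$ from $I$ into $L^\infty(\R^+)$. Whenever $Y$ is a root of some $n\in\D$ with $\Psi(Y,n)=0$, we have $Y>0$ and $\partial_Y^2G(n,Y)\ne0$.
\end{itemize}
Under (H4) the roots are isolated, so (H3) holds. We call a root \emph{stable} if $\Psi>0$ there. A solution is \emph{admissible} if it has the following three properties:
\begin{itemize}
\item $N$ is right-continuous, has left limits, and has finitely many jumps in each bounded interval;
\item $N(t)$ is a stable root of $n(t)$ for every $t$;
\item at every jump time,
\begin{equation}\label{jump}
\big(N(t)-N(t^-)\big)\,G(n(t),Y)\ge0\qquad\text{for all $Y$ between $N(t^-)$ and $N(t)$}.
\end{equation}
\end{itemize}
Thus a jump follows the direction of the fast equation $\lambda X'=G(n,X)$ of \eqref{eq:delay}.

\begin{theorem}\label{thm:unique}
Assume {\rm(H0)} and {\rm(H4)}. Every $n^0\in\D$ has a stable root. For each stable root $N^0$, system \eqref{eq:model} has exactly one admissible solution on $[0,\infty)$ with $N(0)=N^0$.
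\end{theorem}

We start from the local theory, which is the fixed-point argument of \cite{STV}.

\begin{lemma}\label{lem:local}
Assume {\rm(H0)} and {\rm(H4)}, and let $N^0$ be a stable root of $n^0\in\D$. Let $U=[N^0-\delta,N^0+\delta]\cap I$ with $\delta>0$ small enough. For all small $\tau>0$, system \eqref{eq:model} has exactly one solution on $[0,\tau]$ with activity in $U$. This activity is continuous, starts from $N^0$ and is a stable root at each time.
\end{lemma}

\begin{proof}
For $n\in\D$ close to $n^0$ we have $\Psi(\cdot,n)\ge c>0$ on $U$. Moreover, $G(n,\cdot)$ is nonnegative at the left end of $U$ and negative at its right end. So $n$ has a unique root $\psi(n)\in U$, and $|\psi(n_1)-\psi(n_2)|\le c^{-1}p_\infty\|n_1-n_2\|_1$. By \eqref{dom}, all solutions of \eqref{linear} stay close to $n^0$ on $[0,\tau]$ if $\tau$ is small. By \eqref{stab}, the map $N\mapsto\psi(n[p(s,N(t))])$ is then a contraction of $L^\infty(0,\tau;U)$ for small $\tau$. Its values are continuous functions that equal $N^0$ at $t=0$.
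\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By (H4), a root at which $G(n,\cdot)$ changes sign is simple, and so is a root at $Y=0$. Hence $\sup(\{Y:G(n^0,Y)>0\}\cup\{0\})$ is a stable root of $n^0$.

\medskip\noindent\textit{The jump rule.}
Let $a$ be a root of $n\in\D$ with $\Psi(a,n)\ge0$. We claim that there is exactly one stable root $b$ such that $(b-a)G(n,\cdot)\ge0$ between $a$ and $b$. If $\Psi(a,n)>0$, the signs of $G$ near $a$ force $b=a$. If $\Psi(a,n)=0$, then $G(n,\cdot)$ has one strict sign on both sides of $a$. According as this sign is positive or negative, the only possibility is
\[
b=\inf\{Y>a:G(n,Y)<0\}\qquad\text{or}\qquad b=\sup\big(\{Y<a:G(n,Y)>0\}\cup\{0\}\big).
\]
In both cases $b$ is a stable root, which proves the claim.

\medskip\noindent\textit{Uniqueness.}
If two admissible solutions agree on $[0,t)$, they have the same $n(t)$ and $N(t^-)$, and $\Psi(N(t^-),n(t))\ge0$. By the claim they have the same $N(t)$. By right-continuity and Lemma \ref{lem:local} they agree a little beyond $t$. This last step also applies at $t=0$, so they agree for all times.

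\medskip\noindent\textit{Existence.}
Let $(n,N)$ be admissible on every compact subinterval of $[0,t_*)$, with $t_*<\infty$. By Lemma \ref{lem:linear}, $n$ extends continuously to $t_*$. If $G(n(t_*),Y)\ne0$, then near $t_*$ the activity never equals $Y$, and by \eqref{jump} it can jump over $Y$ in one direction only. It therefore stays eventually on one side of $Y$. Such levels are dense, so the limit $N(t_*^-)$ exists. The claim provides $N(t_*)$, and Lemma \ref{lem:local} continues the solution beyond $t_*$.

It remains to exclude a sequence of jump times $t_j\uparrow t_*$. At each $t_j$, the value $N(t_j^-)$ would be a double root of $n(t_j)$, and $N(t_j)$ would be another root. By Rolle's theorem, applied twice, $\partial_Y^2G(n(t_j),\cdot)$ vanishes between them. Both roots tend to $N(t_*^-)$, and $G(n(t_j),\cdot)\to G(n(t_*),\cdot)$ in $\mathcal C^2(I)$. So $G$, $\partial_YG$ and $\partial_Y^2G$ all vanish at $(n(t_*),N(t_*^-))$, in contradiction with (H4). The maximal admissible solution is therefore global.
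\end{proof}

\section{Distributed Delay Model (DDM)}\label{DDM}

In the notation \eqref{G}, system \eqref{eq:delay} reads $n=n[p(s,X(t))]$ with $\lambda X'=G(n(t),X)$ and $X(0)=0$. We fix $T>0$ and let $(n_\lambda,X_\lambda)$ be any solution on $[0,T]$. The proof of Lemma \ref{lem:schauder} shows that there is one under (H0), and it is unique for $p\in W^{1,\infty}$ by \cite[Theorem 3.1]{STV}.

If $p\in W^{1,\infty}$, we may test the equation with $p(\cdot,Y)$. Every solution of \eqref{eq:model} then satisfies
\begin{equation}\label{Lambda}
\begin{gathered}
\frac{\dd}{\dd t}G(n(t),Y)=\Lambda(n(t),Y,N(t)),\\
\Lambda(n,Y,Z)\coloneqq\int_0^\infty\Big(\partial_sp(s,Y)-\big(p(s,Y)-p(0,Y)\big)p(s,Z)\Big)n(s)\,\dd s .
\end{gathered}
\end{equation}
The function $\Lambda$ is continuous on $L^1\times I^2$, because $\partial_sp(\cdot,Y)$ is bounded and weakly-$*$ continuous in $Y$. We say that a jump from $a$ to $b$ at time $t$ is \emph{transversal} if $(b-a)\Lambda(n(t),a,a)>0$ and $n(t)$ has no root strictly between $a$ and $b$.

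\begin{theorem}\label{thm:delay}
Assume {\rm(H0)}.
\begin{itemize}
\item[\rm(i)] Under {\rm(H3)}, every sequence $\lambda_k\downarrow0$ has a subsequence along which $(n_{\lambda_k},X_{\lambda_k})$ converges in $\mathcal C([0,T],L^1(\R^+))\times L^1(0,T)$ to a solution of \eqref{eq:model}.
\item[\rm(ii)] Assume {\rm(H4)} and $p\in W^{1,\infty}$. Suppose that the smallest root $N^0$ of $n^0$ is stable, and that the admissible solution $(n,N)$ starting from it has only transversal jumps in $(0,T)$. Then the whole family converges to $(n,N)$ in the same space.
\end{itemize}
\end{theorem}

\begin{remark}
Under its hypotheses, and for the exponential kernel, part {\rm(ii)} confirms the conjecture of \cite[Example 3]{STV} that a vanishing delay selects the branch whose initial value is closest to zero.
\end{remark}

\begin{proof}
(i) Extract a subsequence $X_k=X_{\lambda_k}$ generating a Young measure. By Lemma \ref{lem:roots} and (H3), it has the form $\delta_{\tilde N(t)}$, where $\tilde N(t)$ is a root of $\tilde n(t)$ and $\tilde n=n[p(s,\tilde N(t))]$. Hence $X_k\to\tilde N$ in $L^1(0,T)$, and \eqref{stab} gives the convergence of the densities.

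(ii) We must show that every such limit equals $(n,N)$. Recall that $G_k$ converges uniformly to $\tilde G(t,Y)\coloneqq G(\tilde n(t),Y)$. If $\tilde G>0$ on a compact rectangle, then for large $k$ the function $X_k$ moves upwards in it with speed at least $c/\lambda_k$, for some $c>0$. The symmetric statement holds if $\tilde G<0$.

Let $t_1$ be the largest time such that the two solutions agree on $[0,t_1]$, the activities being compared almost everywhere. Suppose that $t_1<T$. It is enough to find times
\begin{equation}\label{tk}
t_k'\to t_1\quad\text{such that}\quad X_k(t_k')\to N(t_1).
\end{equation}
Indeed, let $U$ be the neighbourhood of $N(t_1)$ given by Lemma \ref{lem:local}. The signs of $\tilde G$ at the ends of $U$ keep $X_k$ in $U$ on $[t_k',t_1+\tau]$ for some $\tau>0$. (If the left end is $0$, we use $X_k\ge0$ instead.) Then $\tilde N\in U$ on $(t_1,t_1+\tau)$, and Lemma \ref{lem:local} contradicts the definition of $t_1$.

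If $t_1=0$, then $G(n^0,\cdot)>0$ on $[0,N^0)$. So $X_k$, which starts from $0$, reaches each level below $N^0$ in time $O(\lambda_k)$, and a diagonal choice gives \eqref{tk}. If $t_1>0$, the convergence in $L^1(0,t_1)$ provides times $t_k''\to t_1$ with $X_k(t_k'')\to a\coloneqq N(t_1^-)$. This is \eqref{tk} if there is no jump at $t_1$.

Suppose finally that $N$ jumps from $a$ to $b>a$, the case $b<a$ being symmetric. Then $a$ is a double root. For small $\delta$, the function $\tilde G(t_1,\cdot)$ is positive on $[a-\delta,b)\setminus\{a\}$. Put $V=[a-\delta,a+\delta]$. By transversality we may also assume that $\Lambda(\tilde n(t),Y,Z)>0$ for $Y,Z\in V$ and $t$ near $t_1$.

Assume that, along a subsequence, $X_k$ stays in $V$ on $[t_k'',t_1+h]$ for some small $h>0$. Then $\tilde N\in V$ on $(t_1,t_1+h)$, and \eqref{Lambda} gives $\tilde G>0$ on $(t_1,t_1+h)\times V$. This is impossible, since $\tilde N(t)$ is a root. So $X_k$ leaves $V$ at times tending to $t_1$. It cannot leave through $a-\delta$, where $\tilde G>0$, so it leaves through $a+\delta$. From there it reaches each level in $(a+\delta,b)$ in time $O(\lambda_k)$, which gives \eqref{tk}.
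\end{proof}

\section{Examples}\label{Ex}

\subsection*{Example 1: A variable refractory period}
Let $p(s,N)=\varphi(JN)\chi_{\{s>\sigma(JN)\}}$. Suppose that $\varphi\ge0$ is bounded, continuous and nondecreasing, and that $\sigma>0$ is continuous and nonincreasing. Then (H0) holds, and (H1) holds with $s_0=\sigma(Jp_\infty)$. Theorem \ref{thm:exist} gives a global solution for every $J>0$ and every $n^0\in\D$. This covers the step coefficients studied in \cite{PPS10,PPS13,MQW} when the refractory period is positive, and in particular \cite[Example 4]{STV}.

\subsection*{Example 2: Sigmoid coefficients}
Let $p(s,N)=\kappa(s)\varphi(JN)$, with $\kappa\ge0$ bounded and Borel and $\varphi\in\mathcal C^2$ positive and bounded. At a root $Y$ with $\Psi=0$ we have $Y>0$, and $x=JY$ satisfies $x\varphi'(x)=\varphi(x)$. So (H4) holds for every $J>0$ provided that
\[
x\varphi'(x)\ne\varphi(x)\qquad\text{whenever }\varphi''(x)=0 .
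\]
For $\varphi(x)=\frac{10x^2}{1+x^2}+\frac12$, the two sides equal $15/4$ and $3$ at the only zero of $\varphi''$ in $\R^+$. For $\varphi(x)=(1+e^{-9x+3.5})^{-1}$ they equal $7/8$ and $1/2$. Theorem \ref{thm:unique} and Theorem \ref{thm:delay}(i) therefore apply to \cite[Examples 2 and 3]{STV}, for all data and all connectivities.

\subsection*{Example 3: An interval of roots}
Piecewise linear functions $\varphi$ appear in \cite{TCPS} in connection with periodic solutions. We take
\begin{equation}\label{flat}
p(s,N)=2g(N)\chi_{\{s>1/2\}},\qquad g(N)\coloneqq\min\big(\max(N,\tfrac12),3\big),
\end{equation}
which satisfies (H0) and (H1) but not (H3).

\begin{proposition}\label{prop:flat}
Let $p$ be given by \eqref{flat} and let $T=1/2$.
\begin{itemize}
\item[\rm(i)] Let $n^0\in\D$ satisfy $\frac12\le n^0\le3$ on $(0,\frac12)$ and $\int_0^{1/2}n^0\,\dd s=\frac12$. Then \eqref{eq:model} has a unique solution on $[0,T]$, and its activity is $N(t)=n^0(\frac12-t)$.
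\item[\rm(ii)] Let $n^0=\chi_{[0,1]}$, so that $N\equiv1$. Then the solutions of \eqref{eq:delay} satisfy
\[
\liminf_{\lambda\to0}\int_Q|X_\lambda-N|\,\dd t>0
\]
for every interval $Q\subset[0,T]$ of positive length.
\end{itemize}
\end{proposition}

By (i), the activity in Theorem \ref{thm:exist} has in general no regularity beyond $L^\infty$. By (ii), no subsequence of $X_\lambda$ converges to $N$ almost everywhere, or in any $L^r$ norm.

\begin{proof}
Put $m(t)=2\int_{1/2}^\infty n(t,s)\,\dd s-1$, so that $m(0)=0$.

(i) By \eqref{tail}, every solution satisfies $m'=2(n^0(\frac12-t)-N)$, and $N=g(N)(1+m)$. If $m>0$, then $N>g(N)$, so $N>3$ and $m'<0$. If $m<0$, then $N<\frac12$ and $m'>0$. Hence $(m^2)'\le0$ almost everywhere and $m\equiv0$, which determines $N$. Existence follows from Theorem \ref{thm:exist}.

(ii) We write $X=X_\lambda$ and $g=g(X)$, and $C$ denotes constants independent of $\lambda$. We have
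\[
\lambda X'=gm+g-X,\qquad m'=2(1-g-gm),\qquad X(0)=m(0)=0,
\]
and $X$ and $m'$ are bounded uniformly in $\lambda$. Define
\[
H\coloneqq\Phi(X)+\frac{m^2}{2\lambda},\qquad \Phi(X)\coloneqq2\int_1^X\Big(1-\frac1{g(x)}\Big)\dd x .
\]
The function $\Phi$ is convex and satisfies $0<\Phi(X)\le2|X-1|$ for $X\ne1$. A direct computation gives
\[
\lambda H'=2\Big(1-\frac1g\Big)(g-X)-2gm^2\le-|g-X| .
\]
Hence $H\le\Phi(0)$, and so $|m|\le C\sqrt\lambda$ and $\int_0^T|g-X|\,\dd t\le C\lambda$.

Let $h_0=\min(\Phi(\frac12),\Phi(3))>0$. When $H\le h_0$ we have $g=X$, and then $H'=-2gm^2/\lambda\ge-12H$. Since $H(0)>h_0$, it follows that $H\ge h_0e^{-6}$ on $[0,T]$.

On the other hand, we integrate the identity
\[
\big(m(X-1)\big)'=\frac{gm^2}{\lambda}+\frac{m(g-X)}{\lambda}+m'(X-1)
\]
over $Q$ and use $g\ge\frac12$. This gives $\int_Qm^2/\lambda\,\dd t\le C\sqrt\lambda+C\int_Q|X-1|\,\dd t$. Consequently,
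\[
|Q|\,h_0e^{-6}\le\int_QH\,\dd t\le C\sqrt\lambda+C\int_Q|X-1|\,\dd t,
\]
and the result follows by letting $\lambda\to0$.
\end{proof}

\section*{Conclusion and perspectives}
For bounded excitatory coefficients that increase with age and have the mild regularity in (H0) and (H1), the loss of invertibility does not end the evolution: \eqref{eq:model} has global solutions at every coupling strength. When the only degeneracies are folds, the initial stable root and the jump rule \eqref{jump} determine a unique global solution. When roots fill an interval, a vanishing delay need not give a strong approximation of the activity.

Some questions remain open. We do not know whether solutions exist for every Lipschitz coefficient that satisfies none of (H1)--(H3), and we have no selection principle giving uniqueness without (H4). Theorem \ref{thm:delay} concerns only the exponential kernel. Finally, we have not studied the upwind scheme of \cite{STV}. The admissible solution is a natural candidate for its limit after the first jump.

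\end{document}
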